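\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmI}{Theorem I}
\newtheorem*{thmII}{Theorem II}
\newtheorem*{thmIII}{Theorem III}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BF}{\mathrm{BF}^n_{21}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\head}[1]{\par\vskip 12pt\noindent{\bf #1}\par\nopagebreak\smallskip}
\newcommand{\lead}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf A square-root barrier for Bayes variable selection\\ in semiparametric linear models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} In normal linear regression, mixtures of $g$-priors reject a model that omits a fixed amount of signal at an exponential rate, provided the model dimensions are $o(n)$. We determine how much of this survives under the semiparametric $g$-prior of Kundu and Dunson, which gives the residual density a Dirichlet process mixture prior. We assume a fixed centered design with bounded mean squared signal, dimensions $o(n)$, a standard prior on $g$, and a true residual density that is a normal location mixture with all moments. If the true model has $p_1$ predictors and a competitor lies at distance at least $\Delta$, the worst case of the log Bayes factor for the competitor is, to first order,
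\[ (p_1/2)\log(n/p_1)-\sqrt{\Delta n\log n}. \]
Consistency for all such designs therefore ends at $p_1=4\sqrt{\Delta n/\log n}$, even for normal residuals. A matching threshold is obtained for $p\ge n$ candidate predictors under a complexity prior. In a balanced factorial design with one outlying cell, the Bayes factor switches to the wrong model when the ratio of cells to replicates passes two, for any fixed $\Delta$. Base measures with lighter tails move the barrier towards $n$.

\head{1.\quad INTRODUCTION}

The large sample behavior of Bayes factors in normal linear models is well understood. Liang et al. (2008) established consistency for mixtures of $g$-priors in fixed dimension. Moreno, Gir\'on and Casella (2010) and Wang and Maruyama (2016) treated intrinsic priors and beta-prime mixtures of $g$-priors in growing dimension. They found consistency for dimensions $O(n^a)$ with any $a<1$, with regions of inconsistency appearing only when a dimension is proportional to $n$.

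Kundu and Dunson (2011, 2014) carried this methodology over to unknown residual densities. They combined a Dirichlet process (DP) location mixture of normals with a $g$-prior that depends on the matrix $A$ allocating subjects to residual clusters. Their Theorems I and II, in the numbering of the 2011 version, assert Bayes factor and variable selection consistency for true models of dimension $O(n^{a_1})$, again with any $a_1<1$. However, they replace the usual separation condition between models by one imposed conditionally on each $A$. Section 2.2 shows that this is a severe restriction. It is therefore natural to ask how far their conclusions extend under the usual condition.

Later work has given sufficient conditions for other priors. Chae, Lin and Dunson (2019) and Lee, Chae and Lin (2020) proved contraction rates and selection consistency for symmetric residuals, using symmetrized DP mixtures and spike and slab priors. Their rates for the coefficients assume, among other things, that the number of true predictors is $o(\sqrt n)$. To our knowledge, no restriction of this order has been shown to be necessary for any DP mixture regression. Diaconis and Freedman (1986) gave the classical example in which a nonparametric prior spoils inference on a location parameter. Their example relies on a specially chosen error distribution, whereas ours allow normal errors.

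We find the exact first order worst case of the semiparametric Bayes factor for a model that omits signal. Suppose the omitted signal has squared length $\Delta n$, in units of the kernel variance, and is spread evenly over $r$ subjects. The wrong model can put these subjects in a residual cluster of their own. On the log scale it pays $r\log(n/r)$ to choose them and $\Delta n/(2r)$ to move the cluster to the right place. For the best $r$ the total is $\sqrt{\Delta n\log n}$. The true model pays $(p_1/2)\log(n/p_1)$ for its coefficients, and so it loses once $p_1$ exceeds $4\sqrt{\Delta n/\log n}$. The main work is to prove that no design, signal or allocation lets the wrong model pay less, and that the dependence of the $g$-prior on $A$ does not rescue the true model.

Section 2 describes the prior. Section 3 states the assumptions and the sharp bounds, Section 4 treats factorial designs, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

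\head{2.\quad THE SEMIPARAMETRIC $g$-PRIOR}
\head{2.1\quad MODEL FORMULATION}

Let $\gamma$ index a subset of $p_\gamma$ predictors, with design matrix $X_\gamma$ and hat matrix $H_\gamma$. Model $\M_\gamma$ for the response $Y\in\mathbb R^n$ is
\begin{equation}
Y=X_\gamma\beta_\gamma+\zeta,\quad \zeta=\theta+\sigma\xi,\quad \xi\sim N(0,I_n),\quad \theta_i\mid P\stackrel{iid}{\sim}P,\quad P\sim DP(mP_0), \label{model}
\end{equation}
where $m>0$ is fixed and $\xi$ is independent of $(P,\theta)$. The ties in $\theta$ divide the subjects into $k$ clusters. Let $A$ be the $n\times k$ matrix of cluster indicators and put $\Sigma_A=I_n+AA'$. Given all other variables,
\begin{equation}
\beta_\gamma\sim N\{0,\ g\sigma^2(X_\gamma'\Sigma_A^{-1}X_\gamma)^{-1}\}. \label{prior}
\end{equation}
The pair $(g,\sigma)$ has prior $\pi(dg)\,d\sigma/\sigma$. The base measure $P_0$ has density
\[ b_\sigma(t)\propto\sigma^{-1}\exp(-|t/\sigma|^\kappa/\kappa),\qquad \kappa\ge2 \mbox{ fixed}. \]
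The case $\kappa=2$ is the prior of Kundu and Dunson. We allow larger $\kappa$ to show how the results depend on the tails of $P_0$.

\head{2.2\quad BAYES FACTORS AND CONDITIONS ON THE ALLOCATION}

Write $\Pi_\gamma$ for the joint law in (\ref{model})--(\ref{prior}) given $(g,\sigma)$, and $L_\gamma(y)$ for the marginal likelihood. For $B\subset\mathbb R^n$ put
\[ L_\gamma(B)=\int_BL_\gamma(y)\,dy=\iint\Pi_\gamma(Y\in B)\,\frac{d\sigma}{\sigma}\,\pi(dg). \]
We abbreviate the subscripts $\gamma_1,\gamma_2$ to $1,2$, so that $\BF=L_2(Y)/L_1(Y)$. The data are generated as $Y=\mu+\epsilon$, where $\mu=X_1\beta_1$ and the $\epsilon_i$ are i.i.d.\ with density $f_0$.

Condition (A1) of Kundu and Dunson (2011) requires $\mu'\Sigma_A^{-1}\mu/n$ to have a positive limit. Their proof maximizes over $A$, so it needs the condition along every sequence of allocations. Now
\begin{equation}
x'\Sigma_A^{-1}x=\min_\eta\{\|x-A\eta\|^2+\|\eta\|^2\}\quad\mbox{for every }x\in\mathbb R^n. \label{ridge}
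\end{equation}
Fix $\delta\in(0,1)$ and round each nonzero $\mu_i$ towards zero to one of the values $\pm(1-\delta)^j\|\mu\|_\infty$, $j\ge1$. Clustering the subjects by their rounded values gives
\[ \mu'\Sigma_A^{-1}\mu\le\delta^2\|\mu\|^2+2\|\mu\|_\infty^2/\delta. \]
Hence (A1) fails for some allocations whenever $\|\mu\|^2=O(n)$ and $\|\mu\|^2_\infty=o(n)$, and in particular for every bounded signal. We use only conditions that do not involve $A$.

\head{3.\quad ASYMPTOTIC PROPERTIES}

We make the following assumptions.

\smallskip\noindent\emph{(C1)} $f_0$ is the density of $Q*N(0,\sigma_0^2)$, where $Q$ has finite moments of all orders and $\sigma_0>0$ is the largest scale for which $f_0$ is a normal location mixture.

\smallskip\noindent\emph{(C2)} $\pi$ is a probability measure, possibly depending on $n$, and for some constant $C$ we have $\pi([G,2G])\ge n^{-C}e^{-Cn/G}$ for all large $n$ and all $1\le G\le n$.

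\smallskip\noindent\emph{(C3)} The predictors are nonrandom and centered, each $X_\gamma$ under comparison has full column rank, and $\|\mu\|^2=O(n)$.

\smallskip
The maximality of $\sigma_0$ is automatic if $Q$ has an atom or has compact support. So (C1) covers normal residuals, the bimodal density in the simulations of Kundu and Dunson, and almost every density drawn from their prior given $\sigma$. Condition (C2) holds for the hyper-$g$, hyper-$g/n$ and Zellner--Siow priors (Liang et al., 2008). By a \emph{design} we mean a sequence, indexed by $n$, of predictors and true coefficients satisfying (C3). The designs that we construct have $n$ even.

The distance of $\M_\gamma$ from the truth is
\[ D_\gamma=\|(I_n-H_\gamma)\mu\|^2/(n\sigma_0^2). \]
The usual separation condition is that $D_2$ stays away from zero. Fix $\Delta>0$ and put $a=\kappa/(\kappa+2)$. Define $\Omega(q)=(q/2)\log(n/q)$ and
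\begin{equation}
\Lambda=\Lambda(\Delta)=\min_{r>0}\left\{(1-a)\,r\log n+\frac1\kappa\Big(\frac{\Delta n}{r}\Big)^{\kappa/2}\right\}=\frac{1}{2a}\{2(1-a)\Delta n\log n\}^a. \label{Lambda}
\end{equation}
The minimum is attained at $r^*=(\Delta n)^a\{2(1-a)\log n\}^{a-1}$. For $\kappa=2$ we have $\Lambda=\sqrt{\Delta n\log n}$.

Let $\ell_\gamma=\log\{L_\gamma(Y)/\prod_if_0(Y_i-\mu_i)\}$. Call a sequence of sets $B\subset\mathbb R^n$ \emph{typical} if its probability under the true distribution tends to one. For typical $B$ and nonrandom weights $w_\gamma\ge0$, Markov's inequality gives the standard bound
\begin{equation}
\sum_\gamma w_\gamma e^{\ell_\gamma}=O_P\Big\{\sum_\gamma w_\gamma L_\gamma(B)\Big\}. \label{markov}
\end{equation}

Our results rest on three lemmas, each under (C1)--(C3). The first gives the cost of fitting part of the signal with an extra cluster.

\begin{lemma}
Suppose $\mu=x+c_01_n+h1_S$, where $x$ is in the column space of $X_\gamma$, $\|x\|^2=O(n)$, $c_0=O(1)$, $h\ge0$, and $1_S$ is the indicator of a set of $r\le n/2$ subjects. If $q=p_\gamma\ge1$, then for a constant $C$,
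\[ \ell_\gamma\ge-\Omega(q)-r\log(n/r)-\frac{(h+C)^\kappa}{\kappa\sigma_0^\kappa}-O_P(q+r+n^{2/5}). \]
The case $r=h=0$ is allowed, with $r\log(n/r)=0$.
\end{lemma}

The second shows that a separated model must pay at least $\Lambda$.

\begin{lemma}
Let $\Gamma_0$ be a collection of $e^{o(n)}$ models, each with $p_\gamma\le\bar p=o(n)$ and $D_\gamma\ge\Delta$. For every $\nu>0$ there is a typical $B$ such that, for large $n$,
\[ \max_{\gamma\in\Gamma_0}L_\gamma(B)\le e^{-(1-\nu)\Lambda}. \]
\end{lemma}

The true model might avoid its own penalty by combining a small $g$ with a favorable allocation. The third lemma excludes this when part of the signal is spread over all subjects.

\begin{lemma}
Suppose $p_1=o(n)$ and some $z\in\{-1,1\}^n$ satisfies $z'1_n=0$ and $z'\mu\ge n$. There is a typical $B$ such that, uniformly over $\gamma\supseteq\gamma_1$,
\[ L_\gamma(B)\le2^{p_\gamma/2}\exp[-\{1-o(1)\}\Omega(p_1)]. \]
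\end{lemma}

\begin{thmI}
Suppose (C1) and (C2) hold, and let $2\le p_1=o(n)$.\\
(I) For every design with $p_2=o(n)$ and $D_2\ge\Delta$,
\begin{equation}
\log\BF\le\Omega(p_1)-\Lambda+o_P\{\Omega(p_1)+\Lambda\}. \label{main}
\end{equation}
(II) There is a design with $D_2\ge\Delta$, $p_2=1$ and $\M_2\subset\M_1$ for which equality holds in (\ref{main}).
\end{thmI}

\lead{REMARK 1.} Let $p^*=2\Lambda/\{(1-a)\log n\}$. The function $\Omega$ increases on $[1,n/e]$, and $\Omega(cp^*)\sim c\Lambda$ for fixed $c>0$. So $\BF\to0$ in probability for every design in (I) if $\limsup p_1/p^*<1$, while $\BF\to\infty$ in probability for the design in (II) if $\liminf p_1/p^*>1$. For the prior of Kundu and Dunson,
\[ p^*=4\sqrt{\Delta n/\log n}. \]
The model prior in their Theorem II gives the $\M_2$ of part (II) at least the mass of $\M_1$. Under the usual separation condition, the conclusion of that theorem therefore fails for every $a_1\in[1/2,1)$. Even in fixed dimension, the exponential rate in the proof of their Theorem I must be replaced by $\exp[-\{1+o_P(1)\}\sqrt{\Delta n\log n}]$ in the worst case.

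\lead{REMARK 2.} The normal linear model has no such barrier. With a flat prior on the intercept and the ordinary $g$-prior, its marginal likelihood is proportional to
\[ \int(1+g)^{-p_j/2}\Big(1-\frac{g}{1+g}R_j^2\Big)^{-(n-1)/2}\pi(dg), \]
where $R_j^2$ is the coefficient of determination (Liang et al., 2008). For $j=2$ this is at most $(1-R_2^2)^{-(n-1)/2}$. For $j=1$, restricting to $n/p_1\le g\le2n/p_1$ shows that it is at least $e^{-o(n)}\{1-R_1^2+o(1)\}^{-(n-1)/2}$. In part (I), both $1-R_1^2$ and $R_1^2-R_2^2$ are bounded away from zero in probability. The normal Bayes factor is thus at most $e^{-cn}$, for some $c>0$, with probability tending to one.

\medskip
We next consider $p\ge n$ candidate predictors. Let $\Gamma$ consist of all models with at most $\bar p$ predictors, where $p_1\le\bar p$ and $\bar p\log p=o(n)$. Give $\gamma\in\Gamma$ prior probability proportional to $p^{-\omega p_\gamma}$, with $\omega\ge1$ fixed. Call a design \emph{$\Delta$-separated} if $D_\gamma\ge\Delta$ for every $\gamma\in\Gamma$ that omits a true predictor.

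\begin{thmII}
Suppose (C1) and (C2) hold, and put $\Psi=\omega p_1\log p+\Omega(p_1)$.\\
(I) If $\limsup\Psi/\Lambda<1$, then $\Pr(\gamma\supseteq\gamma_1\mid Y)\to1$ in probability for every $\Delta$-separated design. If in addition $\omega>1$ and $p_1\log n+n^{2/5}=o(\log p)$, then $\Pr(\M_1\mid Y)\to1$ in probability.\\
(II) If $p_1\to\infty$ and $\liminf\Psi/\Lambda>1$, there is a $\Delta$-separated design for which $\Pr(\gamma\supseteq\gamma_1\mid Y)\to0$ in probability.
\end{thmII}

\lead{REMARK 3.} For general $\kappa$, $p^*$ has order $n^a(\log n)^{a-1}$. Given $a_1<1$, any $\kappa\ge2$ with $\kappa>2a_1/(1-a_1)$ restores consistency in Theorem I for $p_1=O(n^{a_1})$. For $\kappa>2$ the base measure is no longer conjugate.

\head{4.\quad APPLICATION TO FACTORIAL DESIGNS}

The failure also occurs in a standard design. Consider $J$ cells with $r$ replicates each, where $r$ is even and $n=Jr$. Let $z\in\{-1,1\}^n$ be a covariate that sums to zero within each cell. Model $\M_1$ contains $z$ and $J-1$ cell contrasts, and $\M_2$ contains only $z$. One cell $S$ differs from the others:
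\begin{equation}
\mu=z+h(1_S-J^{-1}1_n),\qquad h=\sigma_0J\sqrt{\Delta/(J-1)}. \label{anova}
\end{equation}
Then $p_1=J$ and $D_2=\Delta$.

\begin{thmIII}
Let $\kappa=2$, and suppose (C1), (C2) and (\ref{anova}) hold. If $r\to\infty$ and $J/r\to\rho\in(0,\infty]$, then
\[ \frac{\log\BF}{J\log r}\stackrel{P}{\longrightarrow}\frac12-\frac1\rho. \]
In particular, $\BF\to0$ in probability if $\rho<2$, and $\BF\to\infty$ in probability if $\rho>2$.
\end{thmIII}

The transition does not depend on $\Delta$, $m$ or $f_0$. Suppose $J$ is a power of two, and code the contrasts as the main effects and interactions of a two-level factorial, each equal to $1$ on $S$. Then $X_1$ has entries $\pm1$ and $X_1'X_1=nI_J$. Every contrast has coefficient $\sigma_0\sqrt{\Delta/(J-1)}$, which is of order $\sqrt r$ times its least squares standard error. For $\rho>2$ the Bayes factor nevertheless prefers to drop all of them.

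\head{5.\quad DISCUSSION}

A nonparametric residual density competes with the predictors to explain the response. A signal concentrated on few subjects is cheap for the residual model to absorb, at a price set by the tails of the base measure. With a normal base measure, the worst-case evidence for such a signal falls from order $n$ to $\sqrt{\Delta n\log n}$. This limits both the size of the true model and the number of candidate predictors.

Theorems I and II describe the worst case over designs, and signals spread over many subjects may be detected much faster. The expansions are first order with relative errors that may decay only logarithmically, so they do not locate the transitions in small samples. Apart from the last statement of Theorem II(I), we have not proved consistency against models that strictly contain the truth. We also leave open the exact threshold for residual densities that are not normal mixtures.

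\head{APPENDIX: PROOF OF RESULTS}

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $\gamma$, $g$ or $\sigma$, and $n$ is taken large. We use four standard facts.

\smallskip\noindent\emph{(F1)} If $V\subset\mathbb R^n$ is a subspace of dimension at most $d$, where $1\le d\le n$, there are at most $(en/d)^d$ sets of the form $\{i:x_i\ge0\}$ with $x\in V$ (Cover, 1965; Sauer, 1972).

\smallskip\noindent\emph{(F2)} The empirical distribution function $F_N$ of $N$ i.i.d.\ draws from $F$ satisfies $\Pr(\|F_N-F\|_\infty>x)\le2e^{-2Nx^2}$ (Massart, 1990).

\smallskip\noindent\emph{(F3)} A sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum l_i^2)$. A sum sampled without replacement obeys the same bound, and its moment generating function is at most that under sampling with replacement (Hoeffding, 1963).

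\smallskip\noindent\emph{(F4)} Under (\ref{model}), a partition with cluster sizes $n_1,\dots,n_k$ and cluster values $\eta_1,\dots,\eta_k$ has joint density
\[ \frac{m^k\prod_j(n_j-1)!}{m(m+1)\cdots(m+n-1)}\prod_jb_\sigma(\eta_j). \]
The number $k$ is a sum of independent Bernoulli variables with means $m/(m+i)$, $0\le i<n$ (Antoniak, 1974).

\smallskip
We first deal with the improper prior on $\sigma$. Choose $C_0$ so that
\[ B_0=\{y:\|y\|^2\le C_0n,\ \|y\|_\infty\ge1\} \]
is typical. Put $\bar\sigma=e\sqrt{C_0}$ and $v=(1+g)\sigma^2$.

\begin{lemma}
The following hold for every $\gamma$ and $g$, with integrals taken against $d\sigma/\sigma$.\\
(i) The integral of $\Pi_\gamma(Y\in B_0)$ over $\sigma\ge\bar\sigma$ is at most $e^{-n/2}$.\\
(ii) For fixed $c_1>0$, the integral of $\Pi_\gamma(\|\zeta\|_\infty\ge c_1)$ over $\sigma\le1/n$ is at most $e^{-n}$. So is the integral of $\Pi_\gamma(Y\in B_0)$ over $v\le n^{-2}$.\\
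(iii) If $U$ has $q$ orthonormal columns in the column space of $X_\gamma$, then $U'Y$ falls in a given ball of radius $\sqrt{qw}$ with $\Pi_\gamma$-probability at most $(ew/v)^{q/2}$.\\
(iv) If $p_\gamma\ge1$, then $L_\gamma(B_0)\le C\log n$.
\end{lemma}

\noindent{\bf Proof:} A ball of radius $\sqrt{qw}$ in $\mathbb R^q$ has volume at most $(2\pi ew)^{q/2}$. The density of $Y$ is at most $(2\pi\sigma^2)^{-n/2}$, so $\Pi_\gamma(Y\in B_0)\le(eC_0/\sigma^2)^{n/2}$. This gives (i). Next,
\[ H_\gamma\preceq X_\gamma(X_\gamma'\Sigma_A^{-1}X_\gamma)^{-1}X_\gamma'\preceq\Sigma_A. \]
The diagonal entries of $\Sigma_A$ equal $2$. So, given $A$, each coordinate of $X_\gamma\beta_\gamma$ is centered normal with variance at most $2v$. Also $\zeta_i/\sigma$ has a fixed sub-Gaussian law. The two probabilities in (ii) are therefore at most $Cne^{-c/\sigma^2}$ and $Cne^{-c/v}$, and (ii) follows. Given $\theta$, the vector $U'Y$ is normal with covariance at least $vI_q$, which gives (iii). For (iv), use (ii) when $v\le n^{-2}$, and (iii) with $q=1$ and $w=C_0n$ when $v\ge n$. The remaining range has measure $O(\log n)$. \qed

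\medskip
The next lemma says that an exchangeable vector with many large entries is unlikely to be close to a fixed subspace of small dimension.

\begin{lemma}
Let $\theta\in\mathbb R^n$ be exchangeable, with order statistics $\theta_{(1)}\le\dots\le\theta_{(n)}$. Suppose $\bar p=o(n)$, $N\to\infty$, $N\le n/2$ and $R^2=o(NM^2)$. Then for every subspace $V$ of dimension at most $\bar p$,
\[ \Pr\{\dist(\theta,V)\le R,\ \theta_{(n-N+1)}-\theta_{(N)}\ge2M\}\le e^{-cN}. \]
\end{lemma}

\noindent{\bf Proof:} Condition on order statistics having the stated gap, and place them by a uniform permutation. Let $T$ be the set of positions receiving the $N$ lowest and $N$ highest ranks, and let $T_+\subset T$ be those receiving the highest. Let $H$ be the projection onto $V$, with principal submatrix $H_{TT}$. The trace of $H_{TT}$ has mean at most $2N\bar p/n=o(N)$. By (F3), it exceeds $N/20$ with probability at most $e^{-cN}$.

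Fix a set $T$ for which the trace is at most $N/20$, and fix the entries of $\theta$ outside $T$. Then $T_+$ is uniform over $\binom{2N}{N}$ sets. Let $V_T\subset\mathbb R^T$ be spanned by the eigenvectors of $H_{TT}$ with eigenvalue above $1/2$, so that $\dim V_T\le N/10$. For $x$ supported on $T$,
\[ \dist(x,V)^2=\|x_T\|^2-x_T'H_{TT}x_T\ge\tfrac12\dist(x_T,V_T)^2. \]
Suppose some arrangement $\theta^\circ$ of the entries in $T$ lies within $R$ of $V$. Any other such arrangement $\theta$ then has $\dist(\theta_T-\theta_T^\circ,V_T)^2\le8R^2$.

Let $t_0$ be the midpoint of $\theta_{(N)}$ and $\theta_{(n-N+1)}$. The entries of $\theta_T-t_01_T$ are at least $M$ on $T_+$ and at most $-M$ elsewhere. This vector is within $\sqrt8R$ of some $x$ in the span of $V_T$ and $\theta^\circ_T-t_01_T$. Hence $T_+$ differs from $\{i\in T:x_i\ge0\}$ in at most $8R^2/M^2=o(N)$ places. By (F1) with $d=N/9$, there are at most $(18e)^{N/9}\le2^N$ sets of the latter form. So at most $2^Ne^{o(N)}$ values of $T_+$ are possible, out of $\binom{2N}N\ge4^N/(2N+1)$. \qed

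\lead{Proof of Lemma 1:} We bound the prior below by a multiple of a probability measure $\tilde\Pi$ whose predictive density is close to the truth. As is usual in prior mass calculations for normal mixtures (Ghosal and van der Vaart, 2001), we discretize $Q$.

Let $\delta=n^{-1/3}$ and $\bar t=n^{1/\{20(\kappa+1)\}}$. Let $t_1,\dots,t_K$ be the multiples of $\delta$ in $[-\bar t,\bar t]$, and note that $K(\bar t^{\,\kappa}+\log n)=o(n^{2/5})$. For $\theta^*\sim Q$, let $w_l$ be the probability that $t_l$ is the nearest grid point. Since $Q$ has all moments, the mean squared rounding error is $O(\delta^2)$. Let the columns of $U$ be an orthonormal basis of the column space of $X_\gamma$, and write $X_\gamma\beta_\gamma=Ub$.

Under $\tilde\Pi$, draw the following independently:
\begin{itemize}
\item $\sigma$ uniformly on $[\sigma_0,\sigma_0(1+1/n)]$, and $g$ from $\pi$ conditioned on $[n/q,2n/q]$;
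\item $b$ uniformly on the unit cube centered at $U'x$;
\item a label $l_i$ with probabilities $(w_l)$ for each $i\notin S$;
\item $\eta_0,\eta_1,\dots,\eta_K$ uniformly on intervals of length $\delta$ centered at $c_0+h,c_0+t_1,\dots,c_0+t_K$.
\end{itemize}
Set $\theta_i=\eta_0$ for $i\in S$ and $\theta_i=\eta_{l_i}$ otherwise. There are $k\le K+1$ clusters.

The vector $\theta$ determines the labels. So its density under $\tilde\Pi$, in the sense of (F4), is $\delta^{-k}\prod_lw_l^{n_l}$, where $n_l$ counts label $l$. A multinomial probability is at most one, so $\prod_lw_l^{n_l}\le\prod_ln_l!/(n-r)!$. Also $m(m+1)\cdots(m+n-1)\le n!(en)^m$. The ratio of the prior density of $\theta$ to its density under $\tilde\Pi$ is therefore at least
\[ \Big(\frac{m\delta}{n}\Big)^k(en)^{-m}\binom nr^{-1}\prod_{\rm clusters}b_\sigma(\eta_j)\ \ge\ \exp\Big\{-r\log\frac{en}r-\frac{(h+C)^\kappa}{\kappa\sigma_0^\kappa}-n^{2/5}\Big\}. \]

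The eigenvalues of $U'\Sigma_A^{-1}U$ lie in $[1/(n+1),1]$, and at most $k$ of them differ from one. Since $\|b\|^2\le Cn$, the conditional prior density of $b$ is at least
\[ (2\pi g\sigma^2)^{-q/2}(n+1)^{-k/2}e^{-\|b\|^2/(2g\sigma^2)}\ge\exp\{-\Omega(q)-Cq-n^{2/5}\}, \]
while its density under $\tilde\Pi$ is one. By (C2), the density ratio for $(g,\sigma)$ is at least $n^{-C}e^{-Cq}$. Let $\tilde f$ be the density of $Ub+\theta+\sigma\xi$ under $\tilde\Pi$. Multiplying the three ratios gives, for all $y$,
\[ \log\frac{L_\gamma(y)}{\tilde f(y)}\ge-\Omega(q)-r\log\frac nr-\frac{(h+C)^\kappa}{\kappa\sigma_0^\kappa}-C(q+r+n^{2/5}). \]

The true density $f_*$ of $Y$ is a mixture of $N(\mu+\theta^*,\sigma_0^2I_n)$ over i.i.d.\ $\theta_i^*\sim Q$. Couple the two mixtures by letting $t_{l_i}$ be the grid point nearest to $\theta_i^*$. Joint convexity of the Kullback--Leibler divergence gives
\[ KL(f_*,\tilde f)\le1+\frac{E\|\mu+\theta^*-Ub-\theta\|^2}{2\sigma_0^2}\le C(q+r+n^{1/3}). \]
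Under $f_*$, the negative part of $\log(f_*/\tilde f)(Y)$ has mean at most one. Its positive part is therefore $O_P(q+r+n^{1/3})$, and the lemma follows. \qed

\lead{Proof of Lemma 2:} It suffices to take $\nu<1/4$ and prove the bound with $C\nu$ in place of $\nu$, for a constant $C$ not depending on $\nu$. Other constants below may depend on $\nu$. Put $\sigma_1=(1+\nu)\sigma_0$ and $t=\sigma_0\sqrt{\Delta n}$.

\emph{Step 1: the typical set.} Let $\mathcal F$ be the class of distribution functions of $Q'*N(0,\sigma_1^2)$, as $Q'$ ranges over all probability measures. Define $\delta$ by $5\delta=\inf_{F\in\mathcal F}\|F-F_0\|_\infty$, where $F_0$ is the distribution function of $f_0$. Then $\delta>0$. Otherwise the characteristic functions of some sequence $Q'_j$ would converge pointwise to the continuous function $\hat f_0(s)e^{\sigma_1^2s^2/2}$. By L\'evy's continuity theorem this would be a characteristic function, contradicting the maximality of $\sigma_0$.

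Let $\mathcal S$ be the family of sets $\{i:x_i\ge0\}$, where $x$ lies in the span of $1_n$, $\mu$ and the columns of $X_\gamma$ for some $\gamma\in\Gamma_0$. By (F1), $|\mathcal S|=e^{o(n)}$. Call $y\in\mathbb R^n$ \emph{$F$-regular} if
\[ \Big|\sum_{i\in S}\{1(y_i\le s)-F(s)\}\Big|\le\delta n\quad\mbox{for all }S\in\mathcal S,\ s\in\mathbb R. \]
By (F2), an i.i.d.\ sample from $F$ fails to be $F$-regular with probability at most $2|\mathcal S|e^{-2\delta^2n}\le e^{-cn}$.

Let $u_\gamma$ be the unit vector in the direction of $(I_n-H_\gamma)\mu$. Then $u_\gamma'X_\gamma=0$, $u_\gamma'1_n=0$ and $u_\gamma'\mu\ge t$. Define
\[ B=\{y\in B_0:\ y-\mu\mbox{ is $F_0$-regular, and }u_\gamma'y\ge(1-\nu)t\mbox{ for all }\gamma\in\Gamma_0\}. \]
To see that $B$ is typical, choose a constant $K$ with $E\{\epsilon_1^21(|\epsilon_1|>K)\}<\nu^2\sigma_0^2\Delta/4$. With probability tending to one, the vector with entries $\epsilon_i1(|\epsilon_i|>K)$ has norm at most $\nu t/2$. The inner product of $u_\gamma$ with the remaining part of $\epsilon$ has mean zero, because $u_\gamma'1_n=0$. By (F3) it is below $-\nu t/2$ with probability at most $e^{-cn}$. A union bound over $\Gamma_0$ completes the check.

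Fix $\gamma\in\Gamma_0$, write $u=u_\gamma$, and work under $\Pi_\gamma$. If $Y\in B$, then $u'\zeta=u'Y\ge(1-\nu)t$, so $\|\zeta\|_\infty\ge(1-\nu)\sigma_0\sqrt\Delta$. By Lemma 4(i) and (ii),
\begin{equation}
L_\gamma(B)\le2e^{-n/2}+C\log n\ \sup_{g,\sigma}\Pi_\gamma(Y\in B). \label{reduce}
\end{equation}

\emph{Step 2: the case $\sigma\ge\sigma_1$.} Given $P$, the $\zeta_i$ are i.i.d.\ from some $F\in\mathcal F$. Suppose that $Y\in B$ and that $\zeta$ is $F$-regular. Write $\zeta=(Y-\mu)+d$ with $d=\mu-X_\gamma\beta_\gamma$, and let $d_0$ be a median of the entries of $d$. The set $\{i:d_i\ge d_0\}$ belongs to $\mathcal S$ and has at least $n/2$ elements. On it, $\zeta_i\le s$ implies $Y_i-\mu_i\le s-d_0$. The two regularity properties give $F(s)\le F_0(s-d_0)+4\delta$. The set $\{i:d_i\le d_0\}$ similarly gives $F(s)\ge F_0(s-d_0)-4\delta$. Since $\mathcal F$ is closed under translation, this contradicts the definition of $\delta$. Hence $\Pi_\gamma(Y\in B)\le e^{-cn}$.

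\emph{Step 3: for $\sigma\le\sigma_1$, few subjects carry the signal.} Call an event negligible if its probability is at most $\exp(-cn^a\log n)$, and note that $\Lambda=o(n^a\log n)$. Put
\[ M=\frac{n^{(1-a)/2}}{\log n},\qquad N=\lceil n^a\log^3n\rceil,\qquad\Theta=\|\theta\|_\infty. \]
Outside a negligible event,
\begin{equation}
\|\xi\|^2\le4n,\quad\sigma u'\xi\le\nu t,\quad\Theta\le n^{(1-a)/2}\log n,\quad\sum_iu_i\theta_i1(|\theta_i|\le3M)\le\nu t. \label{good}
\end{equation}
The first two are Gaussian tail bounds. The third holds because $\theta_i\sim P_0$ marginally and $\kappa(1-a)/2=a$. For the fourth, condition on $P$. The sum has mean zero since $u'1_n=0$, and (F3) bounds the failure probability by $\exp(-cn/M^2)=\exp(-cn^a\log^2n)$.

Suppose that $Y\in B$ and (\ref{good}) holds. Then
\[ \|(I_n-H_\gamma)\theta\|\le\|Y\|+\sigma\|\xi\|\le C\sqrt n. \]
Since the predictors are centered, this also gives $|n^{-1}\sum_i\theta_i|\le C$. As $n=o(NM^2)$, Lemma 5 shows that $\theta_{(n-N+1)}-\theta_{(N)}<2M$ outside a further negligible event. Because $N\Theta/n\to0$, the average of $\theta_{(N)},\dots,\theta_{(n-N+1)}$ is bounded. All these order statistics therefore lie in $[-3M,3M]$.

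Let $T=\{i:|\theta_i|>3M\}$ and $Z=\sum_{i\in T}|u_i|$. Combining $u'\zeta\ge(1-\nu)t$ with (\ref{good}), we find that, outside a negligible event, $Y\in B$ implies
\begin{equation}
|T|\le2N\quad\mbox{and}\quad Z\Theta\ge(1-3\nu)t. \label{few}
\end{equation}

\emph{Step 4: the probability of (\ref{few}).} Put $\lambda=(1-a)\log n$ and
\[ W=\lambda Z^2+(\Theta/\sigma_1)^\kappa/\kappa,\qquad\Delta'=\Delta(1-3\nu)^2/(1+\nu)^2. \]
On (\ref{few}) we have $(\Theta/\sigma_1)^2\ge\Delta'n/Z^2$, so $W\ge\Lambda(\Delta')$ by (\ref{Lambda}).

Let $S_u=\{i:|u_i|>n^{-a/2}\log^{-4}n\}$, so that $|S_u|\le n^a\log^8n$. If $|T|\le2N$, the Cauchy--Schwarz inequality gives $Z\le|T\cap S_u|^{1/2}+3n^{a/2}/\log n$. Hence
\[ (1-\nu)\lambda Z^2\le(1-\nu^2)\lambda|T\cap S_u|+Cn^a/\log n. \]
Given the order statistics of $\theta$, both $\Theta$ and $|T|$ are fixed, and $T$ is a uniform subset of its size. When $|T|\le2N$, (F3) bounds the conditional mean of $\exp\{(1-\nu^2)\lambda|T\cap S_u|\}$ by
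\[ \exp\{n^{(1-\nu^2)(1-a)}\,2N|S_u|/n\}\le\exp\{3n^{a-\nu^2(1-a)}\log^{11}n\}=e^{o(\Lambda)}. \]
Since $\theta_i\sim P_0$ and $\sigma\le\sigma_1$, we also have $E\exp\{(1-\nu)(\Theta/\sigma_1)^\kappa/\kappa\}\le n\nu^{-1/\kappa}$. Therefore
\[ E\{e^{(1-\nu)W}1(|T|\le2N)\}\le e^{o(\Lambda)}. \]
By Markov's inequality, (\ref{few}) has probability at most $\exp\{-(1-\nu)\Lambda(\Delta')+o(\Lambda)\}$. Finally, $\Lambda(\Delta')\ge(\Delta'/\Delta)\Lambda\ge(1-8\nu)\Lambda$. All bounds are uniform in $\gamma$, $g$ and $\sigma$, so (\ref{reduce}) gives $L_\gamma(B)\le e^{-(1-10\nu)\Lambda}$. \qed

\lead{Proof of Lemma 3:} Put $q=p_1$, $w=\log(n/q)$ and $v_0=n/(qw^2)$. Then $w\to\infty$ and $\Omega(q)=qw/2$. The set
\[ B=\{y\in B_0:\ z'y\ge n/2,\ \|H_1(y-\mu)\|^2\le qw\} \]
is typical, since $z'\epsilon=O_P(\sqrt n)$ and $E\|H_1\epsilon\|^2=q\,\mathrm{var}(\epsilon_1)$.

Fix $\gamma\supseteq\gamma_1$ and $g$. Apply Lemma 4(iii) to a basis of the column space of $X_1$. The integral of $\Pi_\gamma(Y\in B)$ over $v\ge v_0$ is at most
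\[ (ew/v_0)^{q/2}=\exp\{-q(w-3\log w-1)/2\}=\exp[-\{1-o(1)\}\Omega(q)]. \]
By Lemma 4(i) and (ii), it remains to treat the range $n^{-2}\le v\le v_0$, $\sigma\le\bar\sigma$, which has measure $O(\log n)$.

Let $x=X_\gamma\beta_\gamma$, and let $H_A$ be the projection onto the column space of $A$. Then $(I_n-H_A)\theta=0$, and $\|(I_n-H_A)x\|^2\le x'\Sigma_A^{-1}x$ by (\ref{ridge}). Splitting $z'Y=z'H_AY+z'(I_n-H_A)Y$, we see that $Y\in B$ implies
\[ n/2\le\sqrt{C_0n}\,\|H_Az\|+\sqrt n\,(x'\Sigma_A^{-1}x)^{1/2}+\sigma z'(I_n-H_A)\xi. \]
One of the three terms must be at least $n/6$. For the third this has probability at most $e^{-cn}$. For the second, (\ref{prior}) gives $x'\Sigma_A^{-1}x/(g\sigma^2)\sim\chi^2_{p_\gamma}$, and $g\sigma^2\le v_0$. The probability is thus at most
\[ \Pr(\chi^2_{p_\gamma}\ge qw^2/36)\le2^{p_\gamma/2}e^{-qw^2/144}. \]

For the first term, note that by exchangeability $\|H_Az\|$ has the same law for all sign vectors $z$ summing to zero. A vector $\tilde z$ of independent random signs sums to zero with probability at least $1/(n+1)$. Given $A$, the variable $\|H_A\tilde z\|^2$ is the sum of squares of $k$ independent standardized sums of signs. Each is sub-Gaussian with variance proxy one, so $E\{\exp(\|H_A\tilde z\|^2/4)\mid A\}\le2^{k/2}$. By (F4),
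\[ E\exp(\|H_Az\|^2/4)\le(n+1)E(2^{k/2})\le n^C. \]
So the first term reaches $n/6$ with probability at most $e^{-cn}$.

The remaining range therefore contributes at most $C\log n\,(e^{-cn}+2^{p_\gamma/2}e^{-qw^2/144})$. The lemma follows, because $\log\log n=o\{\Omega(q)\}$, $\Omega(q)=o(n)$ and $\Omega(q)=o(qw^2)$. \qed

\lead{Proof of Theorem I:} Lemma 1 with $r=h=c_0=0$ gives
\begin{equation}
\ell_1\ge-\Omega(p_1)-O_P(p_1+n^{2/5}), \label{true}
\end{equation}
and the error term is $o_P\{\Omega(p_1)+\Lambda\}$. Lemma 2 and (\ref{markov}) give $\ell_2\le-\Lambda+o_P(\Lambda)$. Since $\log\BF=\ell_2-\ell_1$, this proves (I).

For (II), take an even integer $r\sim r^*$ and a set $S$ of $r$ subjects. Take $z\in\{-1,1\}^n$ orthogonal to $1_n$ and $1_S$. Put
\[ s=h\{1_S-(r/n)1_n\},\qquad\mu=\alpha z+s,\qquad\alpha=\max(1,\sigma_0\sqrt\Delta), \]
where $h>0$ is chosen so that $\|s\|^2=n\Delta\sigma_0^2+1$. Let $x_2,\dots,x_{p_1-1}$ be vectors of norm $n^2$, orthogonal to each other and to $1_n$, $z$ and $s$. The columns of $X_1$ are
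\[ z,\quad x_2,\dots,x_{p_1-1},\quad s-\sum_{j=2}^{p_1-1}x_j, \]
with coefficients $\alpha,1,\dots,1$. Let $X_2=z$. Then (C3) holds and $D_2\ge\Delta$.

Lemma 3 and (\ref{markov}) give $\ell_1\le-\{1-o_P(1)\}\Omega(p_1)$. Now apply Lemma 1 to $\M_2$, with $x=\alpha z$ and $c_0=-hr/n\to0$. We have $\log(n/r)\sim(1-a)\log n$, $h^2/\sigma_0^2\sim\Delta n/r^*\to\infty$ and $r=o(\Lambda)$. So (\ref{Lambda}) yields
\begin{equation}
\ell_2\ge-\Lambda-o_P(\Lambda). \label{wrong}
\end{equation}
These two bounds give the reverse of (\ref{main}). \qed

\lead{Proof of Theorem II:} We have $|\Gamma|\le(p+1)^{\bar p}=e^{o(n)}$ and $\sum_\gamma p^{-\omega p_\gamma}\le(1+1/p)^p\le e$. Under the hypothesis of (I), Lemma 2, (\ref{markov}) and (\ref{true}) give
\[ \sum_{\gamma\not\supseteq\gamma_1}p^{-\omega p_\gamma}e^{\ell_\gamma}\le e^{-\Lambda+o_P(\Lambda)},\qquad p^{-\omega p_1}e^{\ell_1}\ge e^{-\Psi-o_P(\Lambda)}. \]
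This proves the first assertion. For the second, note that $\sum_{\gamma\supsetneq\gamma_1}p^{-\omega(p_\gamma-p_1)}\le2p^{1-\omega}$. By Lemma 4(iv), (\ref{markov}) and (\ref{true}), the posterior odds of these models against $\M_1$ are at most
\[ O_P(p^{1-\omega}\log n)\exp\{\Omega(p_1)+O_P(p_1+n^{2/5})\}. \]
This tends to zero under the additional conditions.

For (II), take the design of Theorem I(II). Add $p-p_1$ columns in general position in the orthogonal complement of $1_n$ and the columns of $X_1$. Every model in $\Gamma$ then has full rank. A model omitting $z$ is orthogonal to $z$, and a model omitting the last true column is orthogonal to $s$. In both cases $D_\gamma\ge\Delta$. A model omitting $x_j$, where $2\le j<p_1$, is orthogonal to $s/\|s\|^2+x_j/n^4$. This vector has inner product one with $\mu$, so
\[ n\sigma_0^2D_\gamma\ge(\|s\|^{-2}+n^{-4})^{-1}\ge\|s\|^2-1. \]
Thus the design is $\Delta$-separated.

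We have $\sum_{\gamma\supseteq\gamma_1}(\sqrt2p^{-\omega})^{p_\gamma}\le C(\sqrt2p^{-\omega})^{p_1}$. By Lemma 3, (\ref{markov}) and (\ref{wrong}), the log posterior odds of $\{\gamma\supseteq\gamma_1\}$ against $\M_2$ are at most
\[ -\omega(p_1-1)\log p-\{1-o(1)\}\Omega(p_1)+\Lambda+o_P(\Lambda). \]
Since $p_1\to\infty$, this equals $-\{1-o(1)\}\Psi+\Lambda+o_P(\Lambda)$, which tends to $-\infty$. \qed

\lead{Proof of Theorem III:} Here $J=o(n)$, $J\ge c\sqrt n$ and $\Omega(J)=(J/2)\log r$. Lemma 3, (\ref{markov}) and (\ref{true}) give
\[ \ell_1=-\{1/2+o_P(1)\}J\log r. \]
Since $h^2=O(J)$ and $r=O(J)$, Lemma 1 gives $\ell_2\ge-r\log J-O_P(J)$.

For the upper bound on $\ell_2$, let $B$ be the set of $y\in B_0$ such that $y_i\ge y_j+2$ whenever $i\in S$, $j\notin S$ and $z_i=z_j$. This set is typical, because $h\ge cn^{1/4}$ and $\|\epsilon\|_\infty=o_P(n^{1/4})$. Under $\M_2$, the event $Y\in B$ forces the same inequalities on $\zeta$. In particular $\|\zeta\|_\infty\ge1$, and within each level of $z$ the $r/2$ largest entries of $\zeta$ are those in $S$. By exchangeability,
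\[ \Pi_2(Y\in B)\le\binom{n/2}{r/2}^{-2}\le J^{-r}. \]
As $r\log J=o(n)$, Lemma 4(i) and (ii) give $L_2(B)\le CJ^{-r}\log n$. With (\ref{markov}) and the lower bound above, $\ell_2=-r\log J+O_P(J)$. The theorem follows from $r\log J/(J\log r)\to1/\rho$. \qed

\end{document}
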